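# Minimum-adjacency coloring and minimum-interference frequency assignment through the stable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-adjacency vertex coloring problem asks for a proper coloring of a graph with $t$ colors in which as few edges as possible receive consecutive colors. We show that, on every graph, a linear program over the stable set polytope determines the optimum up to a shift of $2n+1$ colors. Here $n$ is the number of cells (classes of adjacent twins), and the cells may be arbitrarily large. A corresponding result holds for all *nested* penalty functions, which may allow co-channel interference, provided all edges have the same weight. For minimum-adjacency coloring we give new valid inequalities, and prove that the resulting bound is exact up to a demand-independent shift if and only if the cell graph is perfect. We also obtain polynomial algorithms that use extra channels and incur at most the optimal interference for $t$ channels. They apply to perfect cell graphs, to interval graphs when co-channel interference is forbidden, and to unit disk graphs when the optimum is measured at a slightly larger radius.

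*Keywords:* Frequency assignment; Adjacent colors; Stable set polytope; Perfect graphs

## 1. Introduction

When a wireless network has too few channels, some interference is unavoidable, and one wants to know how much. Delle Donne and Marenco [1] isolated a basic form of this question. Transmitters with overlapping coverage must use different channels, and the number of such pairs on adjacent channels is to be minimized. Their cuts, all supported on cliques, closed the gap at the root node in 92.5% of their instances, which had at most 20 vertices. They asked for further inequalities in order to approach larger networks.

This leaves open what determines the optimum in a large network, and when cliques are enough to certify it. We answer both questions for networks with many transmitters per cell and unit edge weights. Give each transmitter a *share* of the spectrum, and charge it the interference it would cause in an evenly spaced sequence with that spacing. We prove that the cheapest share vector in a multiple of the stable set polytope gives the optimum, up to a number of channels that does not depend on the demands (Theorem 1). The result holds on every graph and for all the nested penalties defined below.

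Section 2 states the model and the main theorem, which is proved in Section 3. Section 4 shows that the cuts of [1] can leave an unbounded gap, and presents a family that is asymptotically exact precisely on perfect graphs. Section 5 contains the algorithms, two of which need no assumption on the demands. Section 6 discusses what remains open.

## 2. Problem formulation and share relaxation

Let $G=(V,E)$ be the interference graph, with one vertex per transmitter. For an integer $\ell\ge1$ and a real $x\ge0$, put $g_\ell(x)=\max\{\ell-x,0\}$. A *convex penalty* is a nonzero function
$$g=\sum_{j=1}^k a_jg_{\ell_j},\qquad 1=\ell_1<\dots<\ell_k=L,\qquad a_j\ge0 .$$
We allow $a_1=\infty$, with $\infty\cdot0=0$. The penalty is *nested* if each $\ell_j$ divides $\ell_{j+1}$.

**Minimum-interference problem.** *Given $G$ and a number $t$ of channels, compute*
$$\mathrm{OPT}(G,t)=\min_{c:V\to\{1,\dots,t\}}\ \sum_{vw\in E}g(|c(v)-c(w)|).$$

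The following penalties are nested.

- $g=\infty g_1+g_2$ gives the minimum-adjacency vertex coloring problem with unit weights, as studied in [1].
- $g=(\gamma-2)g_1+g_2$ charges $\gamma\ge2$ for co-channel interference and $1$ for adjacent-channel interference.
- $g=g_1$ gives the minimum $t$-partition problem.
- $g=a_1g_1+g_L$ models channels whose overlap decreases linearly with their distance.

Given a *cell graph* $H$ and nonnegative integer *demands* $d$, let $H(d)$ be obtained by replacing each vertex $u$ with a clique of $d_u$ vertices, called a *cell*, and completely joining the cells of adjacent vertices. Every graph has this form, possibly with cells of size one.

We write $\mathrm{STAB}(G)$ for the convex hull of the incidence vectors $\mathbf 1_S$ of the stable sets of $G$. The stability, clique and fractional chromatic numbers are $\alpha$, $\omega$ and $\chi_f$. For a vector $s$ and a set $A$, we put $s(A)=\sum_{v\in A}s_v$.

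**Definition 1** (*Share relaxation*). For $s>0$, let $\varphi(s)=\sum_{i\ge1}g(is)$. For real $T>0$, define
$$R(G,T)=\min\Big\{\sum_{v\in V}\varphi(s_v)\ :\ s\in T\cdot\mathrm{STAB}(G),\ s>0\Big\}.$$

Both $\varphi$ and $R(G,\cdot)$ are convex and nonincreasing, and $\varphi(s)=0$ for $s\ge L$. For minimum-adjacency coloring,
$$R(G,T)=\min\Big\{\sum_{v\in V}(2-s_v)\ :\ s\in T\cdot\mathrm{STAB}(G),\ 1\le s\le2\Big\}.\tag{1}$$
Infeasible problems have value $\infty$.

**Theorem 1.** *Let $g$ be a nested penalty and let $t\ge1$ be an integer.*

(a) *Every graph $G$ satisfies $R(G,t+L-1)\le\mathrm{OPT}(G,t)$.*

(b) *If $G=H(d)$ and $H$ has $n$ vertices, then $\mathrm{OPT}(G,t+nL)\le R(G,t)$.*

### 2.1. Related work

Frequency assignment is surveyed in [2]. Lower bounds on interference have been computed from clique-like subproblems [1,3] and, for co-channel interference, by semidefinite programming [4]. Upper bounds for general penalties appear in [5]. Gerke and McDiarmid [6] studied large demands when the objective is the span of an interference-free assignment, and McDiarmid [7] studied the chromatic number of random networks in the plane. We know of no earlier formula for the amount of adjacent-channel interference that is unavoidable on a general graph.

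For $g=g_1$, Theorem 1(a) follows by applying the fractional form of the Caro–Wei bound (see [8]) to each color class. With several terms in $g$, one share vector must serve all of them, although their minimizers over $\mathrm{STAB}(G)$ generally differ. Lemma 1 provides such a vector. Its logarithmic potential is the one behind graph entropy [9]. For a single cell, the optimality of even spacing goes back to Hubbard [10] and Hajek [11].

## 3. Analysis of the relaxation

### 3.1. The lower bound

Put $\varphi_\ell(s)=\sum_{i\ge1}g_\ell(is)$, so that $\varphi=\sum_ja_j\varphi_{\ell_j}$. Each $\varphi_\ell$ is continuous, convex and nonincreasing, and tends to $\infty$ as $s\to0$. Let $P(\rho)=1+2+\dots+\lfloor\rho\rfloor$. Direct calculation gives
$$\varphi_\ell(\ell/m)=\frac{\ell(m-1)}2\quad(m=1,2,\dots),\qquad \varphi_\ell'(s)=-P(\ell/s)\quad(\ell/s\notin\mathbb Z).\tag{2}$$
The function $P$ is nondecreasing and superadditive, that is, $P(\rho+\rho')\ge P(\rho)+P(\rho')$.

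We first show that any share vector can be brought above the Caro–Wei bound without increasing its cost at any scale $\ell$.

**Lemma 1.** *Let $F$ be a graph and let $s\in T\cdot\mathrm{STAB}(F)$ be positive. There is a positive $y\in T\cdot\mathrm{STAB}(F)$ such that*

(i) *$\sum_v\varphi_\ell(y_v)\le\sum_v\varphi_\ell(s_v)$ for every $\ell\ge1$, and*

(ii) *$y_v\ge T/(\deg_F(v)+1)$ for every vertex $v$.*

**Proof.** Let $X$ be the set of positive vectors in $T\cdot\mathrm{STAB}(F)$ satisfying (i). It contains $s$. It is compact, since (i) keeps all coordinates away from zero. Choose $y\in X$ maximizing $\sum_v\log y_v$. Write $y=\sum_{S\in\mathcal S}\tau_S\mathbf 1_S$, where the sets $S$ are stable, $\tau_S>0$ and $\sum_S\tau_S=T$. We claim that
$$\frac1{y_v}\le\sum_{w\in N[v]\cap S}\frac1{y_w}\qquad\text{for all }v\text{ and all }S\in\mathcal S,\tag{3}$$
where $N[v]$ is the closed neighborhood of $v$.

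Suppose that (3) fails for $v$ and $S$, and put $A=N[v]\cap S$. Then $v\notin S$. Move weight $\delta$ from $S$ to the stable set $(S\setminus A)\cup\{v\}$, and call the resulting vector $y(\delta)$. For $\delta$ in some interval $[0,\delta_0]$ with $\delta_0>0$, this vector is positive, lies in $T\cdot\mathrm{STAB}(F)$, and satisfies
$$\frac1{y_v(\delta)}>\sum_{w\in A}\frac1{y_w(\delta)}.$$
Thus the sum of logarithms strictly increases on this interval. By (2), at all but finitely many points of the interval, the derivative of $\sum_u\varphi_\ell(y_u(\delta))$ is
$$-P\big(\ell/y_v(\delta)\big)+\sum_{w\in A}P\big(\ell/y_w(\delta)\big).$$
This is at most zero, because $P$ is nondecreasing and superadditive. Hence $y(\delta_0)\in X$, contradicting the choice of $y$.

Multiplying (3) by $\tau_S$ and summing over $\mathcal S$ gives $T/y_v\le\sum_{w\in N[v]}y_w/y_w=\deg_F(v)+1$. □

**Proof of Theorem 1(a).** Fix an assignment $c:V\to\{1,\dots,t\}$ and an offset $\theta\in\{0,\dots,L-1\}$. A *$j$-block* is a set of $\ell_j$ consecutive integers whose first element is congruent to $\theta$ modulo $\ell_j$. Since $g$ is nested, each $j$-block is a union of $i$-blocks for every $i\le j$.

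For a block $Q$, let $G_Q$ be the subgraph induced by $c^{-1}(Q)$. Let $e_i(Q)$ be the number of edges of $G_Q$ whose two channels lie in the same $i$-block.

**Claim 1.** *For every $j$-block $Q$ there is a positive $s^Q\in\ell_j\cdot\mathrm{STAB}(G_Q)$ with*
$$\sum_v\varphi_{\ell_i}(s^Q_v)\le\ell_i\,e_i(Q)\qquad(i=1,\dots,j).\tag{4}$$

We use induction on $j$. If $j=1$, start with any positive vector of $\mathrm{STAB}(G_Q)$. If $j>1$, start with the sum of the vectors $s^{Q'}$, extended by zeros, over the $(j-1)$-blocks $Q'\subseteq Q$. In both cases the starting vector is positive, lies in $\ell_j\cdot\mathrm{STAB}(G_Q)$, and satisfies (4) for $i<j$.

Let $s^Q$ be the vector obtained from it by Lemma 1. Part (i) preserves (4) for $i<j$. Part (ii) and (2) give
$$\sum_v\varphi_{\ell_j}(s^Q_v)\le\sum_v\frac{\ell_j\deg_{G_Q}(v)}2=\ell_j\,e_j(Q).$$
This proves the claim.

Let $N_\theta$ be the number of $k$-blocks meeting $\{1,\dots,t\}$. The sum $s^\theta$ of their vectors is positive and lies in $N_\theta L\cdot\mathrm{STAB}(G)$. Let $s$ be the average of $s^\theta$ over the $L$ offsets. Exactly $t+L-1$ sets of $L$ consecutive integers meet $\{1,\dots,t\}$, so $\sum_\theta N_\theta=t+L-1$. Therefore $s\in(t+L-1)\cdot\mathrm{STAB}(G)$.

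Two channels at distance $x$ lie in the same $i$-block for a fraction $g_{\ell_i}(x)/\ell_i$ of the offsets. By (4) and convexity,
$$\sum_v\varphi_{\ell_i}(s_v)\le\sum_{vw\in E}g_{\ell_i}(|c(v)-c(w)|)\qquad(i=1,\dots,k).$$
Multiplying by $a_i$ and summing over $i$ completes the proof. □

### 3.2. From shares to assignments

The next two lemmas hold for every convex penalty.

**Lemma 2.** *Given positions $x:V\to[0,T)$, one can find in polynomial time an assignment with $\lceil T\rceil+1$ channels and cost at most $\sum_{vw\in E}g(|x_v-x_w|)$.*

**Proof.** Let $c(v)=1+\lfloor x_v+U\rfloor$, with $U$ uniform in $[0,1)$. Then $|c(v)-c(w)|$ is the floor or the ceiling of $|x_v-x_w|$, and its mean is $|x_v-x_w|$. Each $g_\ell$ is affine between consecutive integers, so the expected cost is the stated sum. There are at most $|V|+1$ outcomes, and we take the best. □

**Lemma 3.** *Let $s>0$, and let $V$ be partitioned into parts. Suppose each part $Q$ is given a finite union $A_Q\subseteq[0,T)$ of half-open intervals, of total length at least $s(Q)$. Suppose also that $A_Q$ and $A_{Q'}$ are at distance at least $L$ whenever an edge joins distinct parts $Q$ and $Q'$. Then one can find an assignment with $\lceil T\rceil+1$ channels and cost at most $\sum_v\varphi(s_v)$.*

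**Proof.** Put $\sigma=s(Q)/|Q|$. Place the vertices of $Q$ from left to right in $A_Q$, at spacing $\sigma$ measured inside $A_Q$. Vertices that are $i$ steps apart have distance at least $i\sigma$. The edges inside $Q$ therefore cost at most $|Q|\varphi(\sigma)\le\sum_{v\in Q}\varphi(s_v)$. All other edges cost nothing. Apply Lemma 2. □

**Proof of Theorem 1(b).** Let $s$ attain $R(G,t)$, and put $b_Q=s(Q)$ for each cell $Q$. A stable set of $G$ meets each cell at most once, and the cells it meets are stable in $H$. Hence $b\in t\cdot\mathrm{STAB}(H)$.

A basic optimal solution of the fractional coloring program gives $b=\sum_{i=1}^p\tau_i\mathbf 1_{S_i}$, with $S_i$ stable in $H$, $p\le n$ and $\sum_i\tau_i\le t$. Lay out intervals of lengths $\tau_1,\dots,\tau_p$, separated by gaps of length $L$, and give the $i$th interval to every cell in $S_i$. Lemma 3 applies with $T=t+(n-1)L$, and $T+1\le t+nL$. □

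### 3.3. Consequences

Theorem 1 also gives an estimate with no shift in the number of channels.

**Corollary 1.** *For minimum-adjacency coloring, if $G$ has $n$ cells and $t\ge\chi_f(G)+2n$, then*
$$0\le\mathrm{OPT}(G,t)-R(G,t+1)\le\frac{(2n+1)|V|}{t+1-\chi_f(G)}.$$

**Proof.** Put $\lambda=(2n+1)/(t+1-\chi_f)$, so that $t-2n=\lambda\chi_f+(1-\lambda)(t+1)$. The all-ones vector gives $R(G,\chi_f)\le|V|$. By Theorem 1 and convexity,
$$R(G,t+1)\le\mathrm{OPT}(G,t)\le R(G,t-2n)\le\lambda|V|+R(G,t+1).\qquad\square$$

Thus, if $t>\chi_f$ and the demands and $t$ are multiplied by a common growing factor, the additive error of (1) stays bounded.

For penalties that are not nested we have the following weaker bounds.

**Proposition 1.** *For every convex penalty, with $T=t+L-1$,*
$$\mathrm{OPT}(G,t)\ge R(G,2T)\qquad\text{and}\qquad\mathrm{OPT}(G,t)\ge|V|\,\varphi\big(T\alpha(G)/|V|\big).$$

**Proof.** Let $m_j$ be the largest power of two not exceeding $\ell_j$. The penalty $\hat g=\sum_ja_j(\ell_j/m_j)g_{m_j}$ is nested, and $g(2x)\le\hat g(x)\le g(x)$. Apply Theorem 1(a) to $\hat g$ and double the shares to obtain the first bound.

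For the second, apply Theorem 1(a) to each $g_{\ell_j}$ separately. Each resulting vector satisfies $s(V)\le T\alpha(G)$. Apply Jensen's inequality to $\varphi_{\ell_j}$, multiply by $a_j$, and sum. □

The second bound determines the interference of dense random networks.

**Corollary 2.** *Fix a convex penalty. Choose $N$ independent uniform points in the unit square, and let $G$ join those at distance at most $r$. Suppose that $r\to0$, $Nr^2/\log N\to\infty$ and $t/(\tfrac{\sqrt3}2Nr^2)\to\sigma\in(0,\infty)$, where $\sigma>1$ if $a_1=\infty$. Then $\mathrm{OPT}(G,t)/N\to\varphi(\sigma)$ in probability.*

**Proof.** Thue's theorem on disk packings gives $\alpha(G)\le(1+o(1))\,2/(\sqrt3r^2)$. The lower bound follows from Proposition 1 and the continuity of $\varphi$ at $\sigma$.

Fix $\eta>0$ and take the triangular lattice of spacing $(1+\eta)r$. Cut its fundamental rhombus into a fixed number $M$ of equal rhombi of diameter less than $\eta r$. Their lattice translates tile the plane and form $M$ classes. No edge joins two different tiles of one class. By Chernoff's bound and a union bound, with probability tending to one each tile contains at most $(1+\eta)^3\frac{\sqrt3}2Nr^2/M$ points.

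Give each class an interval of length $(t-1)/M-L$, with gaps of length $L$. Lemma 3 applies with the common share $(\sigma-o(1))/(1+\eta)^3$. Now let $\eta\to0$. □

For minimum-adjacency coloring the limit is $\max\{2-\sigma,0\}$.

## 4. Polyhedral study

This section concerns minimum-adjacency coloring. The model of [1] has binary variables $x_{vc}$, stating that $v$ receives color $c$, and $z_{vw}$ for $vw\in E$. It minimizes $z(E)$ subject to
$$\sum_cx_{vc}=1,\qquad x_{vc}+x_{wc}\le1,\qquad x_{vc}+x_{wc'}\le1+z_{vw}\quad(|c-c'|=1),$$
where $vw$ ranges over $E$. Let $\mathrm{LP}_0(G,t)$ be the value of its linear relaxation after adding all the cuts of [1]. These are the clique inequalities and the multi-consecutive colors clique, inner clique and subset clique inequalities. We write $E(A)$ for the set of edges with both ends in $A$.

**Lemma 4.** *Let $t\ge\omega(G)+2$, and let $z\in[0,1]^E$ satisfy $z(E(K))\ge2|K|-t$ for every clique $K$. Then $z$, together with $x\equiv1/t$, is feasible for $\mathrm{LP}_0(G,t)$.*

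**Proof.** The model constraints and the clique inequalities are immediate. At $x\equiv1/t$, a multi-consecutive colors clique inequality [1, (15)] reads $2p|K|/t\le p+z(E(K))$ for some $0\le p<t$. This follows from the hypothesis on $z$. In the inequalities [1, (16) and (20)], for some $p\ge0$ the left side is at most $p(|K|+2)/t$ and the right side is at least $p$. □

### 4.1. Rooted clique inequalities

**Definition 2.** Let $K$ be a clique and let $\emptyset\ne B\subseteq K$. The *rooted clique inequality* associated with $K$ and $B$ is
$$z\big(E(K)\setminus E(B)\big)\ge2|K|-|B|-t.\tag{5}$$
Let $\mathrm{LP}_1(G,t)$ be the value obtained by adding these inequalities to $\mathrm{LP}_0(G,t)$.

**Proposition 2.** *The inequalities (5) are valid.*

**Proof.** Order $K$ by color and fix $b\in B$. Associate with each $v\in K\setminus B$ the edge joining $v$ to the next vertex in the direction of $b$. These $|K|-|B|$ edges are distinct and lie outside $E(B)$. Each either has consecutive colors or skips a color unused on $K$, and different edges skip different colors. Only $t-|K|$ colors are unused on $K$, so (5) follows. □

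**Proposition 3.** *For all $m\ge5$ and $M\ge1$ there is an interval graph $G$ with*
$$\mathrm{LP}_0(G,2m+4)\le\binom m2\qquad\text{and}\qquad M\le\mathrm{OPT}(G,3m-1)\le\mathrm{OPT}(G,2m+4)<\infty.$$

**Proof.** Completely join a clique $B$ of size $m$ to $M$ disjoint, mutually nonadjacent cliques of size $m$. The resulting interval graph has chromatic number $2m$.

Set $z=1$ on $E(B)$ and $z=0$ elsewhere. If a clique $K$ has $j$ vertices in $B$, then $2|K|-(2m+4)\le2j-4\le\binom j2$. Lemma 4 gives the first bound. For $t=3m-1$, apply (5) to $B$ and each of the $M$ maximal cliques. The right sides equal $1$ and the edge sets are disjoint. □

Thus the cuts of [1] can leave an unbounded gap, even against colorings that use almost 50% more colors.

### 4.2. Exactness on perfect graphs

We use two theorems on perfect graphs (see [12, Chapter 9]). If $G$ is perfect, then $\mathrm{STAB}(G)$ is described by nonnegativity and the clique inequalities. If $H$ is perfect, then so is $H(d)$.

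**Theorem 2.** *For minimum-adjacency coloring, every perfect graph $G$ satisfies*
$$R(G,t+1)\le\mathrm{LP}_1(G,t)\le\mathrm{OPT}(G,t).$$
*Moreover, a graph $H$ is perfect if and only if there is an integer $\kappa\ge0$ such that*
$$\mathrm{OPT}(H(d),t+\kappa)\le\mathrm{LP}_1(H(d),t)\qquad\text{for all }d\text{ and }t.\tag{6}$$
*In that case one may take $\kappa=2|V(H)|+1$.*

**Proof.** Validity gives $\mathrm{LP}_1\le\mathrm{OPT}$. Let $(x,z)$ be feasible for $\mathrm{LP}_1(G,t)$, and choose $W\subseteq V$ maximizing $z(E(W))-|W|$. Then $z(E(W))\ge|W|$, and
$$z\big(E(W\cup A)\setminus E(W)\big)\le|A|\qquad\text{for all }A\subseteq V\setminus W.$$
By the fractional form of Hall's theorem, the weight $z_e$ of each edge $e\notin E(W)$ can be divided among its ends outside $W$ so that each $v\notin W$ receives a total $u_v\le1$. Put $u_v=1$ for $v\in W$. Then $u(V)\le z(E)$.

Let $K$ be a nonempty clique and put $B=K\cap W$. If $B\ne\emptyset$, then (5) gives
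$$u(K)\ge|B|+z\big(E(K)\setminus E(B)\big)\ge2|K|-t.$$
If $B=\emptyset$, then (5) with a one-vertex root gives $u(K)\ge z(E(K))\ge2|K|-t-1$. Hence $s=2-u$ satisfies $1\le s\le2$ and $s(K)\le t+1$ for every clique $K$. As $G$ is perfect, (1) yields $R(G,t+1)\le u(V)\le z(E)$. Together with Theorem 1(b), this proves (6) for perfect $H$.

Now let $H$ be imperfect. By Lovász's characterization [13], it has an induced subgraph $F$ with $|V(F)|>\alpha(F)\omega(F)$. Put demand $m$ on $V(F)$ and zero elsewhere, and let $t=2m\,\omega(F)$. The vector $z=0$ satisfies (5) and the hypothesis of Lemma 4, so $\mathrm{LP}_1(H(d),t)=0$. If (6) held, Theorem 1(a) would give $R(H(d),t+\kappa+1)=0$. By (1), this requires
$$2m|V(F)|\le\big(2m\,\omega(F)+\kappa+1\big)\alpha(F),$$
which fails for large $m$. □

## 5. The algorithms

In this section $g$ is a fixed nested penalty whose finite coefficients are rational, and implied constants may depend on $g$. Put $T=t+L-1$. We assume that the optimum used for comparison is finite. We also assume $t\le L|V|$, since otherwise cost zero is trivially attainable.

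By Lemma 1, $R(G,T)$ has an optimal solution with all $s_v\ge T/|V|$. On this range $\varphi$ has polynomially many linear pieces, so $R(G,T)$ is a linear program. For perfect graphs, separation over $\mathrm{STAB}(G)$ and optimal weighted coloring take polynomial time [12]. Hence an optimal share vector of a perfect graph can be computed in polynomial time.

### 5.1. Perfect cell graphs

Here the number of extra channels can be made independent of the number of cells.

**Theorem 3.** *Let $G=H(d)$, where $H$ is perfect and has clique number $w$. An assignment with $t+O(\sqrt{tw}+w)$ channels and cost at most $\mathrm{OPT}(G,t)$ can be found in time polynomial in $|V|$.*

**Proof.** Let $s$ attain $R(G,T)$, and put $B=\lceil\sqrt{T/w}\,\rceil$. Give each cell $Q$ the weight $\lceil s(Q)/B\rceil$. Every clique of $H$ has weight at most $T/B+w$. Since $H$ is perfect, at most that many colors suffice to give each cell as many colors as its weight, with disjoint sets on adjacent cells.

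Represent color $i=0,1,\dots$ by the interval $[i(B+L),\,i(B+L)+B)$. The total length used is at most
$$(T/B+w)(B+L)\le T+(L+1)\big(\sqrt{Tw}+w\big).$$
Lemma 3 gives cost at most $R(G,T)$, and Theorem 1(a) finishes the proof. □

### 5.2. Interval graphs

For interval graphs no twins are needed. For a family $Z$ of intervals, let $\nu_Z(x)$ be the number of members containing $x$. The *hull* of a family is the smallest interval containing all its members. We use the boxing theorem for unit-height jobs of Buchsbaum, Karloff, Kenyon, Reingold and Thorup.

**Lemma 5** ([14]). *For every integer $h\ge1$ and every $\delta>0$ there is a constant $C$ with the following property. Any finite family $Z$ of intervals can be partitioned in polynomial time into groups of clique number at most $h$, so that each point $x$ lies in at most $(1+\delta)\nu_Z(x)/h+C$ of their hulls.*

**Theorem 4.** *Suppose that $a_1=\infty$, and fix $\eta>0$. For every interval graph $G$, an assignment with $(1+\eta)t+O_\eta(1)$ channels and cost at most $\mathrm{OPT}(G,t)$ can be found in polynomial time.*

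**Proof.** Represent $G$ by intervals with distinct endpoints. Let $s$ attain $R(G,T)$, with $1\le s\le L$. In particular, $\omega(G)\le T$.

Fix a small $\delta\le1/4$ with $1/\delta$ an integer. Round $(1-\delta)s_v+\delta L$ up to the next multiple $\sigma_v$ of $\delta$. By convexity and $\varphi(L)=0$,
$$1\le\sigma_v\le L,\qquad\sigma_v\le(1+2\delta L)s_v,\qquad\varphi(\sigma_v)\le(1-\delta)\varphi(s_v).\tag{7}$$
At most $L/\delta$ values occur. Put $B=L/\delta$, $q=\lceil\delta^2T\rceil$ and $D=2/\delta^3$.

*Grouping.* Fix a value $\sigma$. Let $Z=\{v:\sigma_v=\sigma\}$ and $h=\lfloor(B-L)/\sigma\rfloor$. Cut the line just after every $q$th endpoint of $Z$. There are at most $2|Z|/q$ cuts, and each resulting segment contains at most $q$ endpoints. Call a member of $Z$ *short* if it contains no cut, *long* if it contains more than $D$ cuts, and *medium* otherwise.

Each cut lies in at most $T$ intervals, so at most $2|Z|T/(qD)\le\delta|Z|$ intervals are long. Group the long intervals by Lemma 5.

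Classify the medium intervals by the first and last cuts they contain. Each class is a clique. Split it into groups of size $h$ and at most one smaller group. If the hull of such a group contains $x$, then each member either contains $x$ or has an endpoint in the segment of $x$. Moreover, at most $D(D+1)$ classes reach $x$.

Altogether, the number of hulls of medium and long groups that contain $x$ is at most
$$\frac{(1+\delta)\nu_Z(x)+q}h+O_\delta(1).\tag{8}$$

*Placement.* Optimally color the interval graph formed by the hulls of all groups, over all values $\sigma$. Give each color its own band of length $B$. We have $B/h\le\sigma/(1-2\delta)$, and the shares $s_v$ of the intervals through any point sum to at most $T$. Summing (8) over $\sigma$ and using (7), the bands have total length $(1+O(\delta))T+O_\delta(1)$.

Split each group into at most $h$ stable sets, and place these at offsets $0,\sigma,\dots,(h-1)\sigma$ in the band of the group. The last $L$ units of each band stay empty, so edges between different groups cost nothing.

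The short intervals, over all $\sigma$, have clique number at most $qL/\delta$. Color them optimally and place the color classes at spacing $L$ in a separate band. This costs nothing and takes length $O(\delta T)+O_\delta(1)$.

*Cost.* A medium group $A$ has at most one vertex at each offset, so it costs at most $|A|\varphi(\sigma)$. Two stable sets of an interval graph induce a forest, which has fewer edges than vertices. Hence a long group $A$ costs at most $2|A|\varphi(\sigma)$. At most a fraction $\delta$ of each $Z$ is long, so by (7) the total cost is at most
$$(1+\delta)\sum_v\varphi(\sigma_v)\le(1+\delta)(1-\delta)R(G,T)\le\mathrm{OPT}(G,t).$$
Take $\delta$ small in terms of $\eta$ and apply Lemma 2. □

The share relaxation is not this accurate on all perfect graphs. Consider minimum-adjacency coloring on the complete $p$-partite graph with parts of size $N$, and let $p\le t\le2p-2$. Then $R(G,t)\le pN$. Each part uses some color at least $N/t$ times, and two of these $p$ colors are consecutive. Hence $\mathrm{OPT}(G,t)\ge(N/t)^2$.

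### 5.3. Networks in the plane

Given finitely many transmitters at rational points of the plane, let $G_r$ join those at distance at most $r$. We combine Theorem 1 with the shifting technique of Hochbaum and Maass [15].

**Theorem 5.** *Fix $\eta\in(0,1)$. For any positions and any rational $r>0$, an assignment for $G_r$ with $(1+\eta)t+O_\eta(1)$ channels and cost at most $\mathrm{OPT}(G_{(1+\eta)r},t)$ can be found in polynomial time.*

**Proof.** Tile the plane with squares of side $r/q$, where $q=\lceil3/\eta\rceil$. Treat the transmitters in each square as a cell, and join two cells when their squares are at distance at most $r$. The resulting graph $G'$ satisfies $G_r\subseteq G'\subseteq G_{(1+\eta)r}$.

Choose an integer $m\ge2$ with $m^2/(m-1)^2\le1+\eta$. Group the squares into columns and rows of width $2r$. For each pair $(i,j)$ of residues modulo $m$, delete the cells in the columns congruent to $i$ and in the rows congruent to $j$. The remaining components have at most $N=(2qm)^2$ cells each. Every cell survives for exactly $(m-1)^2$ pairs.

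Solve the share relaxation with parameter $T$ on each component. This takes polynomial time, since shares may be taken equal within cells and the stable sets of cells can be listed. Let $s^{ij}$ combine these solutions, with zeros on the deleted cells, and put $s=\sum_{i,j}s^{ij}/(m-1)^2$. An optimal vector for $G'$ restricts to a feasible vector on each component. By convexity,
$$\sum_v\varphi(s_v)\le R(G',T)\le\mathrm{OPT}(G',t)\le\mathrm{OPT}(G_{(1+\eta)r},t).$$

Reserve a band of length $T/(m-1)^2+NL$ for each pair $(i,j)$. In that band, lay out $s^{ij}/(m-1)^2$ separately for each component, as in the proof of Theorem 1(b). The last $L$ units of the band stay empty. Each cell $Q$ receives total length $s(Q)$, and Lemma 3 completes the proof. □

## 6. Conclusions and future work

For nested penalties and unit edge weights, the stable set polytope determines the minimum interference of every network, up to a number of channels proportional to the number of cells. For minimum-adjacency coloring, the model of [1] with the rooted clique inequalities reaches this accuracy exactly when the cell graph is perfect.

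We have not proved Theorem 1(a) for convex penalties that are not nested. For these, the first bound of Proposition 1 loses a factor of two in the spectrum, and we do not know whether any loss is necessary. Our constructions also place interference inside cells. If additional separation constraints are imposed within a cell, the lower bounds remain valid but need not be tight. Finally, we have not tested the inequalities (5) computationally, and it would be useful to measure their effect in a branch-and-cut algorithm.
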